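# Local Voltage as a Price for Energy Storage in Resistive Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distributed algorithms for optimal power flow with energy storage exchange nodal prices. How much is lost if each battery instead takes a decreasing function of its own voltage as the price? We answer this question in the nonlinear model of a resistive network with arbitrary topology and generators held at their common voltage limit. When the objective is transmission loss, the stable equilibrium, if it exists, is unique and does not depend on the strictly decreasing functions chosen. Suppose that no demand bus exports power at this equilibrium and that the per-unit voltage drop is at most $\delta<1/2$. We show that the worst-case fraction of the loss that coordination could save is exactly the value of a one-dimensional variational problem. This value is $\frac14e^{-2\pi/(3\sqrt3)}\delta^2+O(\delta^3)$, and it is below $0.031\%$ for a $5\%$ drop. Without exports, the fraction is at most $4/9$ all the way to voltage collapse. With exports and a uniform upper voltage limit, its worst case is $2\delta+O(\delta^2)$.**

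## I. INTRODUCTION

A battery reduces network losses by charging when power is cheap to deliver and discharging when it is expensive. The cost of delivery depends on loads elsewhere, so it is normally computed by a coordinator or by message passing. Lou and Tan [1] formulated this task as a dynamic Optimal Power Flow (OPF) problem in a resistive network, gave a convex relaxation, and decomposed it by Lagrange duality. In their decomposition, each battery solves a linear program driven by a nodal price, and neighboring buses exchange prices and voltages. They also observed numerically that the optimal schedules fill the valleys of the load.

The network already delivers one signal to every bus at no cost: the local voltage, which sags when the network is loaded. This raises a question about the decomposition in [1]: what are the price messages worth, if a battery could use its voltage instead?

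Voltage-driven charging has been proposed and simulated, e.g., in [2], [3], and related schemes based on local measurements appear in [4]. The closest theory uses linear models. In [5], local Volt/Var control on a linearized radial network is shown to solve a global optimization problem. The authors of [6] take that equilibrium as the efficient benchmark and bound the cost of anticipating the signal. Storage games on linearized feeders are studied in [7], loss-minimizing batteries with current injections in [8], and the welfare cost of strategic storage in [9]. Local control can also fail to meet voltage limits [10].

If loads draw prescribed currents, the marginal loss at a bus is exactly twice its voltage drop, so the linear model predicts that voltage is a perfect price. With constant-power loads this is false, because the marginal loss also depends on how far the current travels beyond the bus. To our knowledge, no earlier work bounds the resulting inefficiency of storage schedules. Our contributions are as follows:

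1) For loss minimization, we show that all strictly monotone voltage prices have the same stable equilibrium. If the network can serve all batteries charging at full rate, this equilibrium exists, and an algorithm without messages converges to it geometrically.
2) For equilibria without exports and with voltage drop at most $\delta<1/2$, we determine the worst-case inefficiency exactly, over all topologies, horizons and battery sizes. We compute its leading coefficient in closed form.
3) We give a uniform bound for stable equilibria without exports at any loading. We also show that exports change the worst case from quadratic to linear in $\delta$, with a sharp coefficient under a uniform upper voltage limit.

The worst networks in the second result are uniform lines. This parallels Roughgarden's theorem that the simplest networks are the worst for selfish routing [11], although the mechanism and the proof differ.

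## II. SYSTEM MODEL AND PROBLEM FORMULATION

Consider a connected network with lines $\mathcal E$ and conductances $Y_{ij}>0$. Its buses are divided into nonempty sets $\mathcal G$ of generators and $\mathcal D$ of demand buses. For a voltage vector $V$, the nodal injections and the loss are
$$P_i(V)=V_i\sum_jY_{ij}(V_i-V_j),\qquad L(V)=\sum_iP_i(V)=\sum_{\{i,j\}\in\mathcal E}Y_{ij}(V_i-V_j)^2 .$$
Let $\mathbb B_i$ be the set of battery levels $b_i(1),\dots,b_i(T+1)$ and charge rates $r_i(1),\dots,r_i(T)$ that satisfy
$$b_i(t+1)\le b_i(t)+r_i(t),\quad b_i(1)=B_i^0,\quad 0\le b_i(t)\le B_i,\quad \underline r_i\le r_i(t)\le\bar r_i,$$
where $\underline r_i\le0\le\bar r_i$ and $0\le B_i^0\le B_i$. The battery cost is $h_i(b_i)=\alpha_i\sum_t(B_i-b_i(t))$, with $\alpha_i\ge0$. The dynamic OPF problem of [1] is
$$\begin{aligned}\text{minimize}\quad& C=\sum_tL(V(t))+\sum_ih_i(b_i)\\ \text{subject to}\quad&P_i(V(t))\le\bar p_i(t)-r_i(t),\\ &\underline V_i\le V_i(t)\le\overline V_i,\qquad (b_i,r_i)\in\mathbb B_i\qquad\forall i,t.\end{aligned}\tag{1}$$
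Here $\underline V_i>0$, and $\bar p_i(t)\le0$ on $\mathcal D$. We allow zero demands and buses without batteries. Throughout, the generators share the upper limit $\overline V_i=1$, and (1) is feasible with optimal value $C^*$. The case $\alpha=0$ is loss minimization.

A *profile* is a vector $V>0$ with $V_i=1$ on $\mathcal G$. Its withdrawals are $d(V)=(-P_i(V))_{i\in\mathcal D}$. It is *stable* if
$$M(V)=\mathbf Y_{\mathcal D}-\operatorname{diag}\big(d_i(V)/V_i^2\big)$$
is positive definite, where $\mathbf Y_{\mathcal D}$ is the $\mathcal D\times\mathcal D$ block of the weighted Laplacian. This condition selects the usual high-voltage operating point [12].

A *tariff* is a continuous nondecreasing function $\varphi$ of the voltage drop $x=1-V_i$, with $\varphi(0)=0$ and $\varphi(x)<0$ for $x<0$. It is *strict* if it is strictly increasing. Each bus may have its own tariff $\varphi_i$.

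*Definition 1:* An *equilibrium* consists of profiles $V(t)$ and schedules $(b_i,r_i)$ such that $P_i(V(t))=\bar p_i(t)-r_i(t)$ on $\mathcal D$, and each $(b_i,r_i)$ solves
$$\underset{(b_i,r_i)\in\mathbb B_i}{\text{minimize}}\quad h_i(b_i)+\sum_t\lambda_i(t)r_i(t),\qquad\lambda_i(t)=\varphi_i(1-V_i(t)),\tag{2}$$
with the prices held fixed.

Problem (2) is the storage subproblem of [1] with the dual variable replaced by a voltage reading. The *drop* of an equilibrium is $\max_{i,t}(1-V_i(t))$. The equilibrium is *import-only* if $d(V(t))\ge0$ for all $t$. This is automatic if no battery can discharge faster than its own bus consumes. For an equilibrium with cost $C$ and nonzero loss, define
$$\text{gap}=\frac{C-C^*}{\sum_tL(V(t))}.$$

*Remark 1:* The import-only condition restricts only the equilibrium, and the optimum of (1) may export. Tariffs do not enforce general voltage limits or generator capacities. Our upper bounds hold whether or not the equilibrium meets these limits, and the equilibria in our lower bounds do meet them.

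## III. EQUILIBRIA AND A LOCAL ALGORITHM

### A. Independence of the tariff

*Lemma 1:* Every equilibrium has $V_i(t)\le1$, and hence $\lambda_i(t)\ge0$.

*Proof:* Suppose that $S=\{i:V_i(t)>1\}\subseteq\mathcal D$ is nonempty. Prices on $S$ are negative, so (2) forces $r_i(t)=\bar r_i\ge0$, and thus $P_i(V(t))\le0$ on $S$. The total current leaving $S$ is therefore nonpositive. But some line leaves $S$, and every such line carries positive current outward. ■

As with greedy optimization over a polymatroid [13], the solutions of (2) for $\alpha=0$ depend only on the order and signs of the prices.

*Lemma 2:* If $\alpha=0$, an equilibrium for some strict tariffs is an equilibrium for all tariffs.

*Proof:* Fix a bus and omit its index. By linear programming duality, a feasible $(b,r)$ solves (2) if and only if there are storage prices $\mu(t)\ge0$, with $\mu(T+1)=0$, such that for $t=1,\dots,T$,
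$$\begin{gathered}\lambda(t)>\mu(t)\Rightarrow r(t)=\underline r,\qquad\lambda(t)<\mu(t)\Rightarrow r(t)=\bar r,\\ \mu(t)>\mu(t+1)\Rightarrow b(t+1)=0,\qquad\mu(t)<\mu(t+1)\Rightarrow b(t+1)=B,\\ \mu(t)>0\Rightarrow b(t+1)=b(t)+r(t).\end{gathered}$$
Since the original tariff is strict, the prices under any other tariff are $\chi(\lambda(t))$ for some nondecreasing $\chi:\mathbb R\to\mathbb R$ with $\chi(0)=0$. Take $\chi(\mu(t))$ as the new storage prices. Each premise above for the new prices implies the same premise for the old ones. ■

### B. Existence, uniqueness and convergence

Let $\mathcal P=\{d:d<d(W)\text{ for some profile }W\}$, with inequalities read componentwise. The next lemma is essentially due to Jeeninga, De Persis and van der Schaft [12]. We include a proof in our notation.

*Lemma 3:* The set $\mathcal P$ is open and convex, and $V\mapsto d(V)$ is a diffeomorphism from the stable profiles onto $\mathcal P$.

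*Proof:* Openness is clear. In the variables $X_i=V_i^2$, each $d_i=\sum_jY_{ij}(\sqrt{X_iX_j}-X_i)$ is concave, so $\mathcal P$ is convex. Write $[V]=\operatorname{diag}(V_i)_{i\in\mathcal D}$. Then $\partial d/\partial V=-[V]M(V)$, and concavity gives
$$d(W)-d(V)\le-\tfrac12[V]M(V)[V]^{-1}(W_i^2-V_i^2)_{i\in\mathcal D}.\tag{3}$$
If $V$ is stable, then $M(V)$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Hence $d(W)\ge d(V)$ implies $W\le V$, and $d$ is injective on stable profiles. By the inverse function theorem, their image is open and so lies in $\mathcal P$. It contains $d(\mathbf 1)=0$.

It remains to show that the image is closed in $\mathcal P$. Let $V^k$ be stable with $d(V^k)\to d<d(W)$. Eventually $V^k\ge W$. The $V^k$ are bounded, because $L(V^k)=\sum_iP_i(V^k)$ is bounded above. A limit point $V$ has $d(V)=d$ and $M(V)\succeq0$. If $M(V)$ were singular, the Perron–Frobenius theorem would give a nonzero null vector $z\ge0$. Multiplying (3) by $z^\top[V]^{-1}$ would then contradict $d(W)>d$. ■

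Let $\mathcal R_i$ be the set of rate schedules allowed by $\mathbb B_i$. The following iteration resembles the projection method of [14], with a measurement in place of the broadcast price. One iteration is one repetition of the demand cycle, started from the initial battery levels.

**Algorithm 1: Voltage Valley Filling**

1) Each bus $i\in\mathcal D$ applies its schedule $r_i^k\in\mathcal R_i$ and records its voltages $V_i^k(t)$ at the stable operating points.
2) It computes the Euclidean projection
$$r_i^{k+1}=\operatorname{Proj}_{\mathcal R_i}\big(r_i^k+\theta\log V_i^k\big).$$

*Theorem 1:*

(a) If $(\bar r_i-\bar p_i(t))_{i\in\mathcal D}\in\mathcal P$ for all $t$, then a stable equilibrium exists for any tariffs.

(b) If $\alpha=0$, all stable equilibria under all strict tariffs have the same voltages and the same rates on $\mathcal D$.

(c) If both hypotheses hold and $\theta>0$ is small enough, Algorithm 1 converges geometrically to these rates.

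*Proof:* Under the hypothesis of (a), every schedule gives withdrawals in $\mathcal P$. By Lemma 3, the prices are continuous in the schedules. The solution sets of (2) are nonempty and convex and have a closed graph, so Kakutani's theorem gives (a).

For $d\in\mathcal P$ with stable profile $V$, define the negative of the co-content [15] of the circuit,
$$\Psi(d)=-\tfrac12L(V)-\sum_{i\in\mathcal D}d_i\log V_i .$$
The power flow equations say that the right side is stationary in $V$. Thus
$$\nabla\Psi=-\log V,\qquad\nabla^2\Psi=[V]^{-1}M(V)^{-1}[V]^{-1}\succ0 .$$
If $\alpha=0$, Lemma 2 lets us use the strict tariff $-\log(1-x)$. Conditions (2) on $\mathcal D$ are then the optimality conditions for the strictly convex function $\sum_t\Psi(r(t)-\bar p(t))$ on the part of $\prod_{i\in\mathcal D}\mathcal R_i$ where it is defined. This proves (b).

Algorithm 1 is gradient projection for this function. In (c), all possible withdrawals lie in a compact convex subset of $\mathcal P$, on which the eigenvalues of $\nabla^2\Psi$ lie in some interval $[m_1,m_2]$ with $m_1>0$. For $\theta\le1/m_2$, the iteration is a contraction with factor $1-\theta m_1$. ■

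## IV. THE WORST-CASE GAP VIA LAGRANGE DUALITY

### A. Decomposition into single lines

We first use the voltage prices as trial dual variables. For weights $\rho_i>0$, let
$$Q_\rho(W)=\sum_i\rho_iP_i(W)=\sum_{\{i,j\}\in\mathcal E}Y_{ij}(\rho_iW_i-\rho_jW_j)(W_i-W_j).$$
For $\rho=1+\lambda$, this is the objective of the network subproblem in [1]. The substitution $u_i=\sqrt{\rho_i}\,W_i$ gives
$$Q_\rho(W)=\sum_{\{i,j\}\in\mathcal E}Y_{ij}\Big[(u_i-u_j)^2-\Big(\sqrt{\rho_i/\rho_j}+\sqrt{\rho_j/\rho_i}-2\Big)u_iu_j\Big].\tag{4}$$

*Lemma 4:* Let $(V,b,r)$ be an equilibrium with cost $C$, and let $(W,b',r')$ solve (1). Then
$$C-C^*\le\sum_t\big[Q_{1+\lambda(t)}(V(t))-Q_{1+\lambda(t)}(W(t))\big].$$

*Proof:* The prices are nonnegative and vanish on $\mathcal G$. By (2) and the power constraints on $\mathcal D$,
$$h_i(b_i)-h_i(b_i')\le\sum_t\lambda_i(t)\big(r_i'(t)-r_i(t)\big)\le\sum_t\lambda_i(t)\big(P_i(V(t))-P_i(W(t))\big).$$
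Sum over $i$ and add the difference of the losses. ■

Next, we describe a continuous line that carries unit current, so that its voltage at position $x$ is $v(x)=1-x$. For $0<\delta<1$ and a nonnegative $q\in L^2[0,\delta]$, put
$$\rho(x)=\exp\Big(2\int_0^xq\Big),$$
and let $\varphi_q$ be any tariff equal to $\rho-1$ on $[0,\delta]$. For $0\le a\le\delta$ and $w\in H^1[0,a]$, the analogue of $Q_\rho$ is
$$E_a(w)=\int_0^a(\rho w)'w'\,dx=\int_0^a(u'^2-q^2u^2)\,dx,\qquad u=\sqrt\rho\,w .$$
Define
$$\Gamma_q(a)=E_a(v)-\inf_{w(0)=1}E_a(w)=1-(1-a)\rho(a)+\sup_{u(0)=1}\int_0^a(q^2u^2-u'^2)\,dx\tag{5}$$
and
$$\varepsilon(\delta)=\inf_{q\ge0}\ \sup_{0<a\le\delta}\frac{\Gamma_q(a)}a.\tag{6}$$
The next lemma uses the classical decomposition of an electric current into paths, see, e.g., [16].

*Lemma 5:* Let $V$ be a profile with $d(V)\ge0$ and drops $x_i=1-V_i\in[0,\delta]$. Put $I_i=d_i(V)/V_i$ and $\rho_i=\rho(x_i)$. Then, for every $W>0$ with $W_i\le1$ on $\mathcal G$,
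$$L(V)=\sum_{i\in\mathcal D}I_ix_i,\qquad Q_\rho(V)-Q_\rho(W)\le\sum_{i\in\mathcal D}I_i\Gamma_q(x_i).$$

*Proof:* Current flows toward lower voltage, so it is acyclic, and its only sources are generators. Decompose it into paths $\gamma$ that start at generators and carry currents $f_\gamma>0$. The paths ending at bus $i$ carry total current $I_i$. Let $a_\gamma$ be the drop at the end of $\gamma$. Summing current times voltage difference over the lines gives $L(V)=\sum_\gamma f_\gamma a_\gamma$, which is the first claim.

A line with $x_i=x_j$ contributes zero to $Q_\rho(V)$ and a nonnegative amount to $Q_\rho(W)$. A line with $x_i<x_j$ satisfies
$$Y_{ij}=\sum_{\gamma\ni\{i,j\}}\frac{f_\gamma}{x_j-x_i}.$$
Let $w_\gamma$ be the piecewise linear function on $[0,a_\gamma]$ with $w_\gamma(x_i)=W_i$ at the buses of $\gamma$. For each line of $\gamma$,
$$\int_{x_i}^{x_j}(\rho w_\gamma)'w_\gamma'\,dx=\frac{(\rho_jW_j-\rho_iW_i)(W_j-W_i)}{x_j-x_i}.$$
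Hence $Q_\rho(W)\ge\sum_\gamma f_\gamma E_{a_\gamma}(w_\gamma)$ and $Q_\rho(V)=\sum_\gamma f_\gamma E_{a_\gamma}(v)$.

The infimum in (5) is nonpositive, since $E_a(1)=0$. As $E_a$ is a quadratic form and $0<w_\gamma(0)\le1$, the value $E_{a_\gamma}(w_\gamma)$ is at least that infimum. Summing over the paths proves the second claim. ■

### B. Tightness

We now show that (6) is the exact worst case.

*Theorem 2:* Let $0<\delta<1/2$.

(a) For any $\alpha$, if all buses use $\varphi_q$, every import-only equilibrium with drop at most $\delta$ has gap at most $\sup_{0<a\le\delta}\Gamma_q(a)/a$.

(b) If $\alpha=0$ and the tariffs are strict, every import-only equilibrium with drop at most $\delta$ has gap at most $\varepsilon(\delta)$.

(c) For every $\eta<\varepsilon(\delta)$, there is an instance with $\alpha=0$ on a uniform line network, and a feasible point of it that is an equilibrium for all tariffs. This equilibrium is stable and import-only, has drop $\delta$, and has gap greater than $\eta$.

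*Proof:* Part (a) follows from Lemmas 1, 4 and 5. By Lemma 2, part (a) applies to the equilibrium in (b) for every $q$, which gives (b). We prove (c) in three steps.

*Step 1: A traveling load.* Take a path with buses $0,\dots,n$, generator $0$, and line resistances $\Delta=\delta/n$. Put $x_i=i\Delta$. For $j=1,\dots,n$, let
$$V^j_i=1-\min(x_i,x_j).$$
In this profile, bus $j$ draws unit current, the other demand buses draw nothing, and $L(V^j)=x_j$. The Cauchy–Schwarz inequality gives $k^\top\mathbf Y_{\mathcal D}k\ge k_j^2/x_j$ for every vector $k$. Since $k^\top M(V^j)k=k^\top\mathbf Y_{\mathcal D}k-k_j^2/(1-x_j)$ and $x_j<1/2$, the profile is stable.

Let $\mathcal W_j$ be the set of profiles that are constant on buses $j,\dots,n$. For $W\in\mathcal W_j$, define $z(j,W)\in\mathbb R^{1+n}$ by
$$z_0=(1-\eta)x_j-L(W),\qquad z_i=P_i(V^j)-P_i(W)\quad(1\le i\le n).$$
Note that $z_i=0$ for $i>j$.

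*Step 2: For some $n$, a finite sum of such vectors, with repetitions allowed, is positive in every coordinate.* Suppose not. By rational approximation of the coefficients, the convex cone that these vectors generate then misses the open positive orthant, for every $n$. Separation gives a nonzero $(\kappa,\lambda_1,\dots,\lambda_n)\ge0$ such that
$$\kappa z_0+\sum_{i=1}^n\lambda_iz_i\le0\quad\text{for all }z=z(j,W).\tag{7}$$
Apply (7) to $W_i=1-\min(i,j)/(2j)$. Here $L(W)=-P_j(W)=1/(4x_j)$, and the other demand buses draw nothing. We obtain
$$\lambda_j(1-2x_j)^2\le\kappa\big(1-4(1-\eta)x_j^2\big)\le\kappa(1+|\eta|).$$
Thus $\kappa>0$, and we normalize $\kappa=1$. The numbers $\rho_0=1$ and $\rho_j=1+\lambda_j$ are then bounded independently of $n$.

Inequality (7) says that $Q_\rho(V^j)-Q_\rho(W)\le\eta x_j$, where $Q_\rho(V^j)=1-(1-x_j)\rho_j$. Lines beyond bus $j$ contribute nothing to $Q_\rho(W)$. Put $\tau_i=\frac12\log(\rho_i/\rho_{i-1})$. By (4) and $2\cosh\tau-2\ge\tau^2$,
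$$1-(1-x_j)\rho_j+\frac1\Delta\sum_{i=1}^j\big[\tau_i^2u_iu_{i-1}-(u_i-u_{i-1})^2\big]\le\eta x_j\tag{8}$$
for all positive $u_0,\dots,u_j$ with $u_0=1$.

Let $q_n=|\tau_i|/\Delta$ on $(x_{i-1},x_i)$. Taking $u\equiv1$ and $j=n$ in (8) shows that $q_n$ is bounded in $L^2[0,\delta]$. Pass to a subsequence that converges weakly to some $q\ge0$. Fix $a\in(0,\delta]$ and a positive $u\in C^1[0,a]$ with $u(0)=1$. Use (8) with $j=\lfloor a/\Delta\rfloor$ and $u_i=u(x_i)$. As $n\to\infty$,
$$\rho_j\le\exp\Big(2\int_0^{x_j}q_n\Big)\to\exp\Big(2\int_0^aq\Big),\qquad\frac1\Delta\sum_{i\le j}(u_i-u_{i-1})^2\to\int_0^au'^2 .$$
Also,
$$\frac1\Delta\sum_{i\le j}\tau_i^2u_iu_{i-1}=\int_0^{x_j}q_n^2u^2+o(1),$$
whose lower limit is at least $\int_0^aq^2u^2$ by weak lower semicontinuity. Positive $C^1$ functions suffice in the supremum in (5), since we may replace $u$ by $|u|$ and approximate in $H^1$. Therefore $\Gamma_q(a)\le\eta a$ for all $a$, which contradicts $\eta<\varepsilon(\delta)$.

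*Step 3: The batteries.* List the terms of the positive sum as $z(t)=z(j_t,W(t))$ for $t=1,\dots,T$, with $j_1\le\dots\le j_T$. Positivity of the last coordinate forces $j_T=n$. Choose $\beta>\max_{i,t}|z_i(t)|$, and let $T_i$ be the number of times with $j_t\ge i$. For $i\ge1$, take $B_i=B_i^0=\beta T_i$, $\underline r_i=-2\beta$, and any $\bar r_i\ge0$. Set
$$V(t)=V^{j_t},\qquad r_i(t)=\begin{cases}-\beta,&j_t\ge i,\\0,&j_t<i,\end{cases}\qquad\bar p_i(t)=P_i(V(t))+r_i(t)\le0,$$
and $b_i(t+1)=b_i(t)+r_i(t)$. The generator has no battery. Choose its capacity and the remaining voltage limits to admit every $V(t)$ and $W(t)$.

Under any tariff, $\lambda_i(t)$ is nonnegative and nondecreasing in $t$, and it equals $\lambda_i(T)$ whenever $j_t\ge i$. For any $(\tilde b,\tilde r)\in\mathbb B_i$, summation by parts gives
$$\begin{aligned}\sum_t\lambda_i(t)\tilde r(t)&\ge\sum_t\lambda_i(t)\big(\tilde b(t+1)-\tilde b(t)\big)\\&=\lambda_i(T)\tilde b(T+1)-\lambda_i(1)B_i-\sum_{t=2}^T\big(\lambda_i(t)-\lambda_i(t-1)\big)\tilde b(t)\ \ge\ -\lambda_i(T)B_i .\end{aligned}$$
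The schedule $r_i$ attains this bound, so we have an equilibrium.

Now put $r_i'(t)=r_i(t)+z_i(t)$. Then $-2\beta\le r_i'(t)\le0$ and $\sum_tr_i'(t)>-B_i$, so $r_i'\in\mathcal R_i$. Moreover, $P_i(W(t))=\bar p_i(t)-r_i'(t)$. Hence the profiles $W(t)$ are feasible in (1). Finally, $\sum_tz_0(t)>0$ says that $\sum_tL(W(t))<(1-\eta)\sum_tL(V(t))$. ■

*Remark 2:* By Theorem 1(b), strict tariffs admit no other stable equilibrium voltages in the instance of (c). Thus even strict tariffs tailored to each bus, with full knowledge of the instance, cannot improve on $\varepsilon(\delta)$. A bus in that instance sees the same voltage wherever the load is located beyond it.

### C. The sharp constant

*Theorem 3:* Let $c=\frac14e^{-2\pi/(3\sqrt3)}=0.0746\ldots$ Then $\varepsilon(\delta)=c\delta^2+O(\delta^3)$ as $\delta\to0$, and
$$\varepsilon(\delta)\le\delta^2\big(\sqrt c+1.5\,\delta\big)^2\quad\text{for }0<\delta\le0.1.\tag{9}$$

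The constant comes from an estimation problem. An observer at drop $x$ must guess the drop $a\ge x$ at which the current is finally consumed.

*Lemma 6:* There is a continuous $g$ on $[0,1]$, with $x\le g(x)\le1$, such that
$$\int_0^a(a-g(x))^2dx\le ca\quad\text{for all }a\in[0,1].$$
No function in $L^2[0,1]$ satisfies these inequalities with a smaller constant.

*Proof:* Let $\omega=\sqrt3/2$ and $s_*=\pi/(3\omega)$, so that $\sqrt c\,e^{s_*/2}=1/2$. For $0\le s\le s_*$, put
$$x(s)=\frac{\sqrt c}\omega e^{s/2}\sin\omega s,\qquad y(s)=\frac{\sqrt c}\omega e^{s/2}\sin\Big(\omega s+\frac\pi3\Big).$$
Then $\dot x=y>0$ and $\dot y=y-x\ge0$. The curve runs from $(0,\sqrt c)$ to $(1/2,1/2)$. Regard $y$ as a function of $x\in[0,1/2]$, so that $yy'=y-x$, and extend it by $y=1-x$ on $[1/2,1]$. The function $g=x+y$ increases to $1$ on $[0,1/2]$ and then remains equal to $1$.

Let $R(a)=\int_0^a(a-g)^2dx-ca$. This function is $C^1$, has $R(0)=R'(0)=0$, and satisfies
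$$R''(a)=2y(a)y'(a)-2y(a)+2a\qquad(a\ne1/2).$$
Hence $R=0$ on $[0,1/2]$. On $(1/2,1]$ we have $R''=6a-4$, so $R(a)=(a-\frac12)^2(a-1)\le0$. This proves the first claim, with equality on $[0,1/2]\cup\{1\}$.

For the second claim, let $\nu$ be the probability measure on $(0,1]$ with
$$\nu((x,1])=S(x)=\exp\Big(-\int_0^xg'/y\Big)\qquad(0\le x<1).$$
It is concentrated on $(0,1/2]\cup\{1\}$. Since $(yS)'=-S$ and $y(1)=0$, we have $y(x)S(x)=\int_x^1S$. Thus $g(x)$ is the $\nu$-mean of $a$ given $a>x$. The mean minimizes the squared error, so Fubini's theorem gives, for every $G\in L^2[0,1]$,
$$\int\!\!\int_0^a(a-G)^2dx\,d\nu(a)\ge\int\!\!\int_0^a(a-g)^2dx\,d\nu(a)=c\int a\,d\nu(a).\qquad■$$

*Proof of Theorem 3:* For a given $q$, put $U=\sqrt\rho\,v$, so that $U(0)=1$ and $q=U'/U+1/v$. Define
$$A(x)=\int_0^xq^2U,\qquad N(a)=\int_0^a\big(A(a)-A(x)-U'(x)\big)^2dx .$$
Write $u=U+k$ in (5) and integrate by parts:
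$$\Gamma_q(a)=\sup_{k(0)=0}\int_0^a\Big[2\big(A(a)-A-U'\big)k'-k'^2+q^2k^2\Big]dx .$$
Since $k(x)^2\le x\int_0^ak'^2$, it follows that
$$N(a)\le\Gamma_q(a)\le\frac{N(a)}{1-a^2\|q\|_\infty^2/2},\tag{10}$$
where the second inequality applies when its denominator is positive.

*Upper bound.* Let $\delta\le0.1$, and define $q$ by choosing $U'(x)=\delta g(x/\delta)-x\in[0,\delta-x]$. Then
$$1\le U\le1+\frac{\delta^2}2,\qquad1\le q\le\delta-x+\frac1{1-x}\le\frac1{1-\delta}.$$
Consequently,
$$0\le q^2U-1\le\frac{2\delta-\delta^2/2}{(1-\delta)^2}\le2.41\,\delta .$$
So $A(a)-A(x)-U'(x)$ differs from $a-\delta g(x/\delta)$ by at most $2.41\,\delta(a-x)$. Lemma 6 and the triangle inequality in $L^2$ give
$$\sqrt{N(a)/a}\le\sqrt c\,\delta+2.41\,\delta a/\sqrt3\le\delta(\sqrt c+1.4\,\delta).$$
The denominator in (10) is at least $1-0.62\,\delta^2\ge(1+\delta^2)^{-2}$. Since $(\sqrt c+1.4\,\delta)(1+\delta^2)\le\sqrt c+1.5\,\delta$, we obtain (9).

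*Lower bound.* Let $\delta$ be small. By (9), we may take $\eta$ with $\varepsilon(\delta)<\eta\le\delta^2$, and then $q$ with $N(a)\le\Gamma_q(a)\le\eta a$ for all $a\le\delta$.

Suppose that $A(a)\le2\delta$ at some $a\le\delta$. As $A$ is nonnegative and nondecreasing,
$$\|U'\|_{L^2[0,a]}\le\sqrt{N(a)}+2\delta\sqrt a\le3\delta^{3/2}.$$
Thus $\int_0^a|U'|\le3\delta^2$, and $|U-1|\le3\delta^2$ on $[0,a]$. Integrating $q^2U=U'^2/U+2U'/v+U/v^2$ now gives
$$|A(a)-a|\le K\delta^2\tag{11}$$
with an absolute constant $K$. For $K\delta<1$, this implies $A(a)<2\delta$. Since $A$ is continuous and $A(0)=0$, it never reaches $2\delta$, and (11) holds for all $a\le\delta$.

With $G=A+U'$, we conclude that
$$\int_0^a(a-G)^2dx\le(\sqrt\eta+K\delta^2)^2a\quad\text{for all }a\le\delta .$$
After rescaling to $[0,1]$, Lemma 6 yields $\sqrt\eta+K\delta^2\ge\sqrt c\,\delta$. Letting $\eta\downarrow\varepsilon(\delta)$ completes the proof. ■

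## V. HEAVY LOADING, EXPORTS AND NUMERICAL VALUES

### A. Loading up to voltage collapse

Stable profiles can have drops larger than $1/2$. The next bound needs no assumption on the drop.

*Theorem 4:* Suppose that all buses use the tariff $e^{2x}-1$, or that $\alpha=0$ and the tariffs are strict. Then every stable import-only equilibrium has gap at most $4/9$.

*Proof:* By Lemma 2, we may take $q\equiv1$. For $a<1$, the functional in the supremum in (5) is concave on $\{u(0)=1\}$, by the estimate used in (10). Its maximizer is $u(x)=\cos(a-x)/\cos a$. Hence
$$\Gamma_q(a)=1-(1-a)e^{2a}+\tan a=\sum_{k\ge3}\frac{2^{k-1}(k-2)}{k!}a^k+(\tan a-a).$$
This series begins with $a^3+\frac23a^4$. Its remaining coefficients are nonnegative and sum to $\tan1-\frac23<0.9$. Therefore
$$\frac{1-a}{a^2}\,\Gamma_q(a)\le(1-a)\Big(a+\frac23a^2+0.9a^3\Big)\le\frac14+\frac23\cdot\frac4{27}+0.9\cdot\frac{27}{256}<\frac49 .$$
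At each time, stability applied to the vector $x$ of drops gives
$$0\le x^\top M(V)x=L(V)-\sum_{i\in\mathcal D}\frac{I_ix_i^2}{1-x_i}.$$
Thus $\sum_iI_i\Gamma_q(x_i)\le\frac49L(V)$, and Lemmas 4 and 5 finish the proof. ■

### B. Batteries that export

In Lemma 5, every current path starts at a generator, whose voltage cannot be raised. A path that starts at an exporting battery has no such anchor, and this changes the order of the gap.

*Theorem 5:* Let $\overline V_i=1$ at every bus.

(a) Suppose that all buses use the tariff $(1-x)^{-2}-1$, or that $\alpha=0$ and the tariffs are strict. Then every equilibrium with drop at most $\delta<1$ has gap at most $(2\delta-\delta^2)/(1-\delta)^4$.

(b) For $0<\delta\le0.1$, there is an instance with three buses, $T=2$ and $\alpha=0$ in which one feasible stable point is an equilibrium for all tariffs. Its drop is $\delta$, and its gap is at least $(2a-29a^2)/(1+8a^2)$, where $a=\delta-\delta^2$.

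Both bounds are $2\delta+O(\delta^2)$.

*Proof:* For (a), Lemma 2 lets us take $\rho_i=V_i^{-2}$. For a feasible $W$, we have $u_i=W_i/V_i\le1/(1-\delta)$. By (4),
$$Q_\rho(V)-Q_\rho(W)\le\sum_{\{i,j\}\in\mathcal E}Y_{ij}\frac{(V_i-V_j)^2}{V_iV_j}(u_iu_j-1)\le\frac{2\delta-\delta^2}{(1-\delta)^4}L(V).$$
Now apply Lemma 4.

For (b), put $\sigma=\delta^2$ and $v=1-a$. Take the path $0,1,2$ with generator $0$, $Y_{01}=1$ and $Y_{12}=1/(4\sigma^2)$. Define
$$\begin{aligned}V(1)&=(1,v,v),&V(2)&=(1,v,v-\sigma),\\ W(1)&=(1,1-3a,1-3a),&W(2)&=(1,1,1-\sigma v).\end{aligned}$$
In both matrices $M(V(t))$, the diagonal entry of bus 2 is positive. The corresponding Schur complements are
$$1-\frac av\qquad\text{and}\qquad1-\frac av-\frac1{2v(v-2\sigma)}.$$
Both are positive for $\delta\le0.1$, so both profiles are stable.

Only bus 1 has a battery. At bus 2, set $\bar p_2(t)=P_2(V(t))\le0$. The profiles $W(t)$ meet this demand, because $P_2(W(1))=0$ and
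$$P_2(W(2))=-\frac{v-\sigma v^2}{4\sigma}\le-\frac{v-\sigma}{4\sigma}=P_2(V(2)).$$
At bus 1, the differences $z(t)=P_1(V(t))-P_1(W(t))$ are $z(1)=3a(1-3a)-av$ and $z(2)=-av$. Their sum is $a-7a^2>0$.

Choose $\beta$ larger than every $|z(t)|$ and $P_1(V(t))$. Set $B_1=B_1^0=2\beta$, $\underline r_1=-2\beta$, $r_1(t)=-\beta$ and $\bar p_1(t)=P_1(V(t))-\beta$. Let the generator capacity and the lower voltage limits be inactive. The price at bus 1 is constant and nonnegative, so emptying the battery solves (2). As in Theorem 2, the rates $r_1+z$ make $W$ feasible. The total losses of $V$ and $W$ are $2a^2+\frac14$ and $9a^2+\frac14v^2$, which gives the stated bound. ■

### C. Numerical values

Table I evaluates (9) and the two bounds of Theorem 5, rounded conservatively. The upper bounds hold for every network size and horizon.

TABLE I
BOUNDS ON THE WORST-CASE GAP FOR LOSS MINIMIZATION WITH STRICT TARIFFS

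| Drop $\delta$ | Import-only, at most | With exports, at least | With exports and $\overline V\equiv1$, at most |
|---|---|---|---|
| 1% | 0.00084% | 1.6% | 2.1% |
| 2% | 0.0037% | 2.7% | 4.3% |
| 5% | 0.031% | 2.9% | 12% |

## VI. CONCLUSION

We studied storage in resistive networks when nodal prices are replaced by monotone functions of the local voltage. For loss minimization without exports and with drop at most $\delta<1/2$, a path decomposition reduces every network to single lines, and a load traveling along a uniform line shows that this reduction is tight. The resulting worst-case gap is $c\delta^2+O(\delta^3)$, whereas exports raise it to $2\delta+O(\delta^2)$ under a uniform upper voltage limit. At ordinary voltage drops, price messages therefore save almost no loss unless batteries export. Enforcing voltage limits and generator capacities is a separate role for such messages, which the tariffs studied here do not fill.
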